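# The Path Length of Randomly Initialized Gradient Flow on Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When gradient flow (GF) factorizes a positive semi-definite matrix $Y$ incrementally, the factor travels a distance $\operatorname{tr}Y^{1/2}$, the least possible in nuclear norm. Guarantees of incremental learning need spectral gaps and a very small initialization. We ask whether the short path needs them too, and show that it does not. For a Gaussian initialization $U_0$ of any scale and width $r$, the expected length is at most a universal constant times $\sum_k\sqrt{\sigma_k}\min\{1,\sqrt{r/k}\}+\mathbb E\|U_0\|_*$, where $\sigma_k$ are the eigenvalues of $Y$. This is within a constant of the shortest path when $r$ is at least the rank $K$ and the initialization is not too large. Narrower factors can make a detour, and the resulting order $\sqrt{Kr}$ is sharp. Randomness is essential: for every target, the supremum of the length over initializations with $U_0U_0^\top\preceq Y$ equals an explicit sum of ellipse arcs, which can be of order $Kr$.

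## I. Introduction

How directly does a training algorithm reach its solution? For matrix factorization, *incremental learning* [1]–[4] suggests an answer. From a tiny initialization, GF fits the eigenvalues $\sigma_1>\sigma_2>\cdots$ of the target one after another. In the limit the factor follows straight segments of lengths $\sqrt{\sigma_1},\sqrt{\sigma_2},\dots$. Every exact factor has nuclear norm $\operatorname{tr}Y^{1/2}$, so no path from the origin is shorter in that norm.

Min and Vidal [4] quantify this picture through the closed-form solution of a Riccati equation. They assume distinct nonzero eigenvalues, an invertible initial matrix, and a scale exponentially small in the inverse of the smallest relative gap. Outside this regime, modes grow together and compete for the columns of the factor. The loss can have $2^K$ critical values [5], and its decrease alone does not exclude a long tour of saddles.

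One line of work bounds path lengths for general objectives. Kurdyka [6] and Josz [7] prove uniform bounds that apply to matrix factorization but are not explicit. The explicit bound of D'Acunto and Kurdyka [8] is exponential in the number of variables. Another line obtains short paths from convexity, a Polyak–Łojasiewicz inequality, or a well-conditioned Jacobian [9], [10]. These assumptions fail near the origin, which is a saddle.

In this paper, we bound the expected length under random initialization with no assumption on gaps, scale or width, and we show that the bound is sharp. The closed-form solution defines a moving subspace whose principal angles to a fixed flag are monotone. We use these angles at geometrically spaced positions in the flag, and Gaussian leverage scores in between. Viewing a Riccati equation as a flow of subspaces is classical [11], [12], as is the contraction of principal angles in subspace iteration.

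Section II develops this form of the solution. Section III proves the upper bound, its sharpness, and the exact worst-case formula. Section IV concludes.

*Notations:* We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The coordinate vectors are $e_i$, and $P_k$ projects onto the first $k$ of them. For a projector $Q$, let $Q^\perp=I-Q$. We pad $n\times n$ matrices with zeros when they act on $\mathbb R^{n+r}$.

## II. Preliminaries: Gradient Flow as a Moving Subspace

For $Y\succeq0$ of rank $K$ and $U\in\mathbb R^{n\times r}$, GF on $\mathcal L(U)=\frac14\|Y-UU^\top\|_F^2$ is
$$\dot U=(Y-UU^\top)U,\qquad U(0)=U_0 .\tag{1}$$
The matrix $W=UU^\top$ solves $\dot W=YW+WY-2W^2$. We study the lengths
$$\ell=\int_0^\infty\|\dot U\|_*\,dt\quad\ge\quad\ell_F=\int_0^\infty\|\dot U\|_F\,dt .$$
After a rotation, which preserves Gaussian initializations, $Y=\operatorname{diag}\{\sigma_i\}$ with $\sigma_1\ge\dots\ge\sigma_n$. Put $\sigma_i=0$ for $i>n$, $\delta_k=\sigma_k-\sigma_{k+1}$, and $\rho=\min\{n,r\}$.

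### A. Closed-form solution

By [4, Proposition 1], for every $U_0$,
$$W(t)=e^{Yt}U_0\big(I_r+U_0^\top GU_0\big)^{-1}U_0^\top e^{Yt},\qquad G=\operatorname{diag}\Big\{\frac{e^{2\sigma_it}-1}{\sigma_i}\Big\}.\tag{2}$$
Expressions at $\sigma_i=0$ are read as limits. For $t>0$ and $i\le n$, define
$$w_i=\frac{\sigma_i}{1-e^{-2\sigma_it}},\qquad d_i=\sqrt{w_i},\qquad \Omega=\operatorname{diag}\{w_i\},\qquad D=\Omega^{1/2}.$$
Set $w_{n+1}=d_{n+1}=0$ and $\Delta_k=w_k-w_{k+1}$.

**Proposition 1.** *Let $Q(t)$ be the orthogonal projector onto the column span of $X=\begin{bmatrix}G^{1/2}U_0\\ I_r\end{bmatrix}$. Then*
$$W=DQD,\qquad \dot Q=Q^\perp\Omega Q+Q\Omega Q^\perp,\tag{3}$$
*and $\dot U$ has the same nonzero singular values as*
$$M=DQ^\perp YQ-DQ(\Omega-Y)Q=DQ^\perp\Omega Q-D(\Omega-Y)Q.\tag{4}$$
*Moreover, $\delta_k\le2\Delta_k$ for $k\le n$, $\Delta_k\le\delta_k$ for $k<n$, and*
$$w_k\le\sigma_k+\tfrac1{2t},\qquad \|Q(\Omega-Y)Q\|\le\|U_0\|^2,\qquad \|D(\Omega-Y)\|\le(2t)^{-3/2}.\tag{5}$$

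*Proof.* We have $Q=X(X^\top X)^{-1}X^\top$, $DG^{1/2}=e^{Yt}$ and $\dot X=\Omega X$, which give (3). Both expressions in (4) equal $(Y-W)DQ$. Hence $MM^\top=(Y-W)W(Y-W)=\dot U\dot U^\top$.

As a function of $\sigma\ge0$, $w=\frac\sigma2(1+\coth\sigma t)$ starts at $1/(2t)$ and has slope in $[\frac12,1]$. This gives the bounds on $\Delta_k$ and $w_k$. The second bound in (5) follows from $X^\top(\Omega-Y)X=U_0^\top U_0$ and $X^\top X\succeq I$. For the third, with $x=\sigma t$,
$$(w-\sigma)\sqrt w=(2t)^{-3/2}e^{-x/2}(x/\sinh x)^{3/2}.\qquad\blacksquare$$

### B. Monotone angles

Let $Q(t)$ be any analytic family of rank-$r$ projectors solving the equation in (3), for some continuous $w_1\ge\dots\ge w_n\ge0$. Fix $k\le n$. By Rellich's theorem [13], the leading $k\times k$ block of $Q$ has analytic eigenvalues $\sin^2\theta_{kj}$, with $\theta_{kj}\in[0,\pi/2]$, and analytic orthonormal eigenvectors $p_j$. Write $s_j,c_j$ for the sine and cosine of $\theta_{kj}$, and define
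$$V_k=\sum_js_jc_j,\qquad \chi_i=\sqrt{Q_{ii}(1-Q_{ii})}.$$

**Lemma 2.** *At most $\min\{k,r\}$ of the angles $\theta_{kj}$ are not identically $0$ or $\pi/2$. For these, there are unit vectors $u_j,v_j$ and numbers $a_j=p_j^\top\Omega p_j\ge w_k$ and $b_j\le w_{k+1}$ such that*
$$\dot\theta_{kj}=s_jc_j(a_j-b_j),\qquad Q^\perp P_kQ=\sum_js_jc_j\,u_jv_j^\top,\qquad u_j^\top\Omega u_j=c_j^2a_j+s_j^2b_j.\tag{6}$$
*Also $\|Q^\perp P_kQ\|_*=V_k$, $\|P_kQP_k^\perp\|_*\le V_k$, and $|V_k-V_{k-1}|\le\chi_k$, where $V_0=0$.*

*Proof.* Drop the index $j$ and suppose $sc\neq0$. Since $P_kQp=s^2p$ and $\|Qp\|=s$, we have $Qp=s^2p+scq$ for a unit vector $q$ with $P_kq=0$. Set $b=q^\top\Omega q$, $v=sp+cq$ and $u=cp-sq$. Then $Qp=sv$ and $Q^\perp p=cu$, so
$$\tfrac{d}{dt}s^2=p^\top\dot Qp=2sc\,u^\top\Omega v=2s^2c^2(a-b).$$
This derivative vanishes when $sc=0$. By Grönwall's inequality, an eigenvalue that equals $0$ or $1$ at some time is constant. The block has rank at most $\min\{k,r\}$, which gives the count. Expanding $P_k=\sum_jp_jp_j^\top$ gives (6).

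The vectors $Qp_j$ are mutually orthogonal, and so are the $Q^\perp p_j$. Thus the sum in (6) is an SVD. The last two claims follow from $P_kQP_k^\perp=\sum_js_jc_jp_jq_j^\top$ and $\|Q^\perp e_ke_k^\top Q\|_*=\chi_k$. ∎

### C. A Gaussian estimate

Let $\xi_j$ be independent standard Gaussian vectors in $\mathbb R^h$, and let $A_m=\sum_{j\le m}\xi_j\xi_j^\top$. We use the inverse Wishart formula $\mathbb EA_m^{-1}=I/(m-h-1)$ for $m\ge h+2$. We also use the bound $\mathbb P(\lambda_{\min}(A_h)\le x^2)\le2.35\sqrt h\,x$ from [14].

**Lemma 3.** *If $B\succeq0$ is independent of $A_h$ and $\mathbb EB=\lambda I$, then $\mathbb E\operatorname{tr}B(A_h+B)^{-1}\le9\sqrt{\lambda h}$.*

*Proof.* The trace equals $h-\operatorname{tr}A_h(A_h+B)^{-1}$, which is concave in $B$. By Jensen's inequality we may take $B=\lambda I$. For an integer $m\ge2$, eigenvalue interlacing gives
$$\operatorname{tr}\lambda(A_h+\lambda I)^{-1}\le\frac{m\lambda}{\lambda+\lambda_{\min}(A_h)}+\lambda\operatorname{tr}A_{h+m}^{-1}.$$
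The last term has mean $\lambda h/(m-1)$. If $\lambda h\ge1$, take $m=1+\lceil\sqrt{\lambda h}\rceil$ and bound the first term by $m$. Otherwise take $m=2$ and use
$$\mathbb E\frac{\lambda}{\lambda+\lambda_{\min}(A_h)}\le2.35\sqrt h\int_0^\infty\frac{2\lambda x^2\,dx}{(\lambda+x^2)^2}\le4\sqrt{\lambda h}.\qquad\blacksquare$$

## III. Main Results: Path Length in Symmetric Matrix Factorization

We first prove the upper bound under random initialization. We then show that its dependence on the width is sharp, and compute what happens without randomness.

### A. Length under random initialization

Each of the first $r$ modes should cost about $\sqrt{\sigma_k}$. A later mode can temporarily hold a share $r/k$ of the factor, which suggests the cost $\sqrt{\sigma_kr/k}$. Accordingly, define
$$\Gamma_r(Y)=\sum_{k=1}^n\sqrt{\sigma_k}\,\min\Big\{1,\sqrt{r/k}\Big\}.$$

**Theorem 4 (Length under random initialization).** *Let $U_0$ have independent $\mathcal N(0,\alpha)$ entries. For all $n$, $r$, $\alpha>0$ and $Y\succeq0$,*
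$$\mathbb E\,\ell\le440\,\Gamma_r(Y)+11\,\mathbb E\|U_0\|_* .$$
*If $r\ge K$, then $\Gamma_r(Y)=\operatorname{tr}Y^{1/2}$ and $\mathbb E\,\ell\ge\operatorname{tr}Y^{1/2}-\mathbb E\|U_0\|_*$.*

*Proof.* Take $Q$ from Proposition 1, and put
$$J_k=\int_0^\infty\Delta_kV_k\,dt,\qquad S=\sum_{k\le\rho}\sqrt{\sigma_k}.$$
We will show that every $U_0$ satisfies
$$\ell\le5\sum_k\sqrt{\sigma_k}\,J_k+4S+3\rho\|U_0\|,\tag{7}$$
and that Gaussian $U_0$ satisfies
$$\mathbb E\sum_{k\le m}J_k\le87\sqrt{m\min\{m,r\}},\qquad m\le n.\tag{8}$$

**Reduction to the integrals $J_k$.** For $l<k$ we have $P_lQ^\perp P_kQ=P_lQP_k^\perp Q$, whose nuclear norm is at most $V_l$. The matrix $D-\sum_{l<k}(d_l-d_{l+1})P_l$ has norm $d_k$. Therefore
$$\|DQ^\perp P_kQ\|_*\le d_kV_k+\sum_{l<k}(d_l-d_{l+1})V_l.$$
Let $Z=\operatorname{diag}\{z_k\}$ be $Y$ or $\Omega$. Writing $Z=\sum_k(z_k-z_{k+1})P_k$ gives
$$\|DQ^\perp ZQ\|_*\le\sum_k\big[(z_k-z_{k+1})d_k+(d_k-d_{k+1})z_{k+1}\big]V_k.$$
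For $k<n$ the bracket is at most $\frac32\delta_kd_k$, because $(d_k-d_{k+1})d_{k+1}^2\le\frac12\Delta_kd_k$. For $k=n$ it is $\delta_nd_n$ if $Z=Y$. If $Z=\Omega$, it is $w_n^{3/2}\le\frac32\delta_nd_n+(2t)^{-3/2}$.

Now use both forms of (4), together with (5), $V_n\le\rho/2$ and $\|DQ\|_*\le\sum_{k\le\rho}d_k$. We obtain
$$\|\dot U\|_*\le\frac32\sum_k\delta_kd_kV_k+\min\Big\{\|U_0\|^2\Big(S+\frac\rho{\sqrt{2t}}\Big),\ \frac{2\rho}{(2t)^{3/2}}\Big\}.$$
Splitting at $t=\|U_0\|^{-2}$ shows that the minimum integrates to at most $S+2\sqrt2\rho\|U_0\|$.

Only indices with $\sigma_k>0$ contribute to the sum. For them, $d_k\le\sqrt{2\sigma_k}$ after time $1/(2\sigma_k)$, and $d_k\le t^{-1/2}$ before it. Since $V_k\le\min\{k,r\}/2$,
$$\int_0^\infty\delta_kd_kV_k\,dt\le2\sqrt{2\sigma_k}\,J_k+\frac{\delta_k\min\{k,r\}}{\sqrt{2\sigma_k}}.$$
The last terms sum to at most $\sqrt2S$, because $\delta_k/\sqrt{\sigma_k}\le2(\sqrt{\sigma_k}-\sqrt{\sigma_{k+1}})$. This proves (7).

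**Bounds on the diagonal of $Q$.** Let $\sqrt\alpha\,\xi_i^\top$ be the rows of $U_0$, and let $g_i=\alpha G_{ii}$. These weights are deterministic and nonincreasing in $i$, and $\dot g_i=2w_ig_i$. We have
$$Q_{ii}=g_i\xi_i^\top N^{-1}\xi_i,\qquad N=I+\sum_jg_j\xi_j\xi_j^\top .$$
In particular, $Q_{ii}$ decreases when any other weight increases. Put $T=1+\sum_{r<j\le n}g_j$. We claim that
$$\mathbb EQ_{ii}\le\frac{rg_i}T,\qquad \mathbb E(1-Q_{ii})\le9\sqrt{\frac{T}{(r-i+1)g_i}}\qquad(i\le\rho),\tag{9}$$
$$\mathbb EQ_{ii}\le9\sqrt{\frac r{i-r}\cdot\frac{g_i}{g_{r+1}}}\quad(i>r),\qquad \mathbb EQ_{ii}\le\frac{2r}m\cdot\frac{g_i}{g_{m+1}}\quad(i>m\ge4r).\tag{10}$$

For the first bound in (9), append an independent Gaussian row of weight $g_{n+1}=0$. The function $F=\mathbb E\log\det N$ is symmetric and concave in the $n+1$ weights. Hence $\partial_iF\le\partial_jF$ whenever $g_i\ge g_j$. Taking expectations in $r=\operatorname{tr}NN^{-1}$ gives
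$$r=\partial_{n+1}F+\sum_jg_j\partial_jF\ge T\,\partial_iF=T\,\mathbb EQ_{ii}/g_i.$$

For the second, send the weights of rows $j<i$ to infinity. Raise those of rows $i<j\le r$ to $g_i$, appending independent rows if $r>n$. The limit of $N^{-1}$ is the inverse of the compression of $N$ to $\{\xi_1,\dots,\xi_{i-1}\}^\perp$, a space of dimension $h=r-i+1$. Conditionally on this space, the remaining rows project to independent standard Gaussians $\tilde\xi_j$. Thus $Q_{ii}\ge\tilde\xi_i^\top(A+B)^{-1}\tilde\xi_i$, where
$$A=\sum_{j=i}^r\tilde\xi_j\tilde\xi_j^\top,\qquad B=\frac1{g_i}\Big(I+\sum_{j>r}g_j\tilde\xi_j\tilde\xi_j^\top\Big),\qquad \mathbb EB=\frac T{g_i}I.$$
Exchangeability gives $\mathbb E(1-Q_{ii})\le h^{-1}\mathbb E\operatorname{tr}B(A+B)^{-1}$, and Lemma 3 applies.

For the first bound in (10), use $N\succeq g_{r+1}(A+B)$ with
$$A=\sum_{j\le r}\xi_j\xi_j^\top,\qquad B=\frac{g_i}{g_{r+1}}\sum_{r<j\le i}\xi_j\xi_j^\top.$$
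Exchangeability gives $\mathbb EQ_{ii}\le(i-r)^{-1}\mathbb E\operatorname{tr}B(A+B)^{-1}$, and Lemma 3 applies again. The second bound follows from $N\succeq g_{m+1}\sum_{j\le m}\xi_j\xi_j^\top$, the inverse Wishart formula, and $m-r-1\ge m/2$.

**The first $r$ indices.** Let $m\le\rho$. Since $V_k\le\sum_{i\le k}\chi_i$,
$$\sum_{k\le m}\Delta_kV_k\le\sum_{i\le m}(w_i-w_{m+1})\chi_i.$$
Fix $i\le m$, and put $y=g_i/T$ and $h=r-i+1$. As $\dot T\le2w_{m+1}T$, we have $\dot y/(2y)\ge w_i-w_{m+1}\ge0$. Using (9) and splitting at $y=1/r$,
$$\int_0^\infty(w_i-w_{m+1})\,\mathbb E\chi_i\,dt\le\int_0^\infty\min\{(ry)^{1/2},3(hy)^{-1/4}\}\frac{dy}{2y}\le1+6\Big(\frac rh\Big)^{1/4}.$$
Since $r/h\le m/(m-i+1)$, summing over $i$ gives $\mathbb E\sum_{k\le m}J_k\le9m$.

**The remaining indices.** Divide $(r,n]$ into blocks $(m,m']$, where $m=4^lr$ and $m'=\min\{4m,n\}$. On one block, put
$$R=\sum_{m<i\le m'}(w_{m+1}-w_i)\chi_i.$$
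From $V_k\le V_{m'}+\sum_{k<i\le m'}\chi_i$ we get
$$\sum_{m<k\le m'}\Delta_kV_k\le(w_{m+1}-w_{m'+1})V_{m'}+R.$$
Apply Lemma 2 at the index $m'$. Since $b_j\le w_{m'+1}$ and $a_j=\sum_iw_ip_{j,i}^2$,
$$w_{m+1}-w_{m'+1}\le(a_j-b_j)+\sum_{m<i\le m'}(w_{m+1}-w_i)p_{j,i}^2.$$
Multiply by $s_jc_j$ and sum over $j$. Concavity of $\sqrt{x(1-x)}$ gives $\sum_js_jc_jp_{j,i}^2\le\chi_i$. Therefore
$$\sum_{m<k\le m'}\Delta_kV_k\le\sum_j\dot\theta_{m'j}+2R.\tag{11}$$

The first term integrates to at most $\pi r/2$. In the $i$-th term of $R$, substitute $y=g_i/g_{m+1}\in(0,1]$, so that $(w_{m+1}-w_i)\,dt=-dy/(2y)$. By (10), its expected integral is at most $6(r/(i-r))^{1/4}$ if $m=r$, and at most $\sqrt{2r/m}$ if $m\ge4r$.

A block has at most $3m$ indices, so in both cases (11) has expected integral at most $39\sqrt{rm}$. These bounds form a geometric series with ratio $2$. Adding $9r$ for the first $r$ indices proves (8).

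**Final bounds.** We have $\sqrt{m\min\{m,r\}}\le\sum_{k\le m}\min\{1,\sqrt{r/k}\}$. Summation by parts in (8) therefore gives $\mathbb E\sum_k\sqrt{\sigma_k}J_k\le87\,\Gamma_r(Y)$. Also $S\le\Gamma_r(Y)$.

For the last term of (7), we use the standard bound $\mathbb E\|U_0\|\le\sqrt\alpha(\sqrt n+\sqrt r)$. With $W_0=U_0U_0^\top$, we have $\mathbb E\operatorname{tr}W_0=\alpha nr$ and $\mathbb E\operatorname{tr}W_0^2=\alpha^2nr(n+r+1)$. Hölder's inequality then gives
$$\mathbb E\|U_0\|_*\ge\frac{\sqrt\alpha\,nr}{\sqrt{n+r+1}}.$$
Hence $3\rho\,\mathbb E\|U_0\|\le6\sqrt3\,\mathbb E\|U_0\|_*$, and the upper bound follows.

If $r\ge K$, the leading $K\times K$ block of $W_0$ is almost surely positive definite, which implies $W(t)\to Y$ [5]. Then $\|U(t)\|_*\to\operatorname{tr}Y^{1/2}$, and the triangle inequality gives the lower bound. ∎

Suppose $r\ge K$ and $\mathbb E\|U_0\|_*\le\frac12\operatorname{tr}Y^{1/2}$. By Theorem 4, the expected length is then within a universal factor of the expected nuclear distance from $U_0$ to the set of solutions. This holds however tightly the eigenvalues cluster, even when the learning phases do not separate. We have not optimized the constants.

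### B. Length under narrow factorization

For $r<K$ and $\|Y\|\le1$ we have $\Gamma_r(Y)\le2\sqrt{Kr}$, while an incremental path has length at most $r$. The larger order does occur, because the factor can spread over all $K$ modes and then discard them one at a time. Widely separated time scales are also used for the quadratic lower bounds in [9].

**Theorem 5 (Sharpness in the width).** *Let $n\ge K\ge2r$ and $\alpha>0$. There is a target of rank $K$ with $\|Y\|\le1$ for which the initialization of Theorem 4 gives $\mathbb E\,\ell_F\ge\frac14\sqrt{Kr}$.*

*Proof.* Take $\sigma_i=1-\varepsilon^{K+1-i}$ for $i\le K$, and $t_k=\varepsilon^{-(K-k+1/2)}$ for $r\le k\le K$. Then $(1-\sigma_i)t_k=\varepsilon^{k-i+1/2}$. As $\varepsilon\to0$, both $e^{-t_k}e^{Yt_k}$ and $e^{-2t_k}G(t_k)$ tend to $P_k$. By (2), $W(t_k)$ tends almost surely to the projector $\Pi_k$ onto the column span of $P_kU_0$.

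For $k>r$, let $\beta_k=(\Pi_k)_{kk}$. The norm of row $k$ of $U$ tends to $\sqrt{\beta_k}$ at time $t_k$, and to $0$ at time $t_{k-1}$. The intervals $(t_k,t_{k-1})$ are disjoint, so
$$\liminf_{\varepsilon\to0}\ell_F\ge\sum_{k=r+1}^K\sqrt{\beta_k}.$$
The variable $\beta_k$ has the $\mathrm{Beta}(\frac r2,\frac{k-r}2)$ law, with mean $r/k$ and second moment at most $3(r/k)^2$. Hölder's inequality gives $\mathbb E\sqrt{\beta_k}\ge\sqrt{r/(3k)}$. By Fatou's lemma,
$$\liminf_{\varepsilon\to0}\mathbb E\,\ell_F\ge(K-r)\sqrt{\frac r{3K}}>\frac14\sqrt{Kr}.\qquad\blacksquare$$

### C. Length under adversarial initialization

A small scale cannot replace randomness. Define
$$\psi_k(\theta)=\sqrt{\sigma_k\cos^2\theta+\sigma_{k+1}\sin^2\theta},\qquad \Lambda_r(Y)=\sum_{k:\,\delta_k>0}\min\{k,r\}\int_0^{\pi/2}\psi_k(\theta)\,d\theta .$$
The integral is a quarter of the perimeter of the ellipse with semi-axes $\sqrt{\sigma_k}$ and $\sqrt{\sigma_{k+1}}$.

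**Theorem 6 (Exact worst-case length).** *For every $Y\succeq0$, $r$ and $\varepsilon>0$, the suprema of $\ell$ and of $\ell_F$ over $\{U_0:\ U_0U_0^\top\preceq Y,\ \|U_0\|\le\varepsilon\}$ both equal $\Lambda_r(Y)$.*

*Proof.* For an $r$-dimensional subspace $\mathcal V\subset\mathbb R^{n+r}$, let $Q(t)$ now be the projector onto $e^{Yt}\mathcal V$. It solves the equation in (3) with $\Omega=Y$. Hence $W=Y^{1/2}QY^{1/2}$ solves the Riccati equation, has rank at most $r$, and satisfies $W\preceq Y$. As in Proposition 1, the speed is the norm of $M=Y^{1/2}Q^\perp YQ$.

Every admissible initialization arises in this way. Write $U_0=Y^{1/2}X_0$ with $\|X_0\|\le1$, and let $\mathcal V$ be the column span of $X_0$ stacked on $(I-X_0^\top X_0)^{1/2}$.

**Upper bound.** By (6),
$$\|M\|_*\le\sum_{k,j}\delta_ks_jc_j\sqrt{c_j^2a_j+s_j^2b_j}.$$
Suppose $\delta_k>0$. Since $a_j\ge\sigma_k$ and $b_j\le\sigma_{k+1}$,
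$$\sqrt{c_j^2a_j+s_j^2b_j}\le\frac{a_j}{\sigma_k}\psi_k(\theta_{kj}),\qquad \frac{\delta_ka_j}{\sigma_k}\le a_j-\sigma_{k+1}\le a_j-b_j.$$
Each term is therefore at most $\psi_k(\theta_{kj})\dot\theta_{kj}$. Integrating gives $\ell\le\Lambda_r(Y)$.

**Adding one arc.** Say that $\mathcal V$ has *type* $\mathcal I$ if it has a basis
$$e_i+\sum_{l:\,\sigma_l<\sigma_i}\gamma_{il}e_l,\qquad i\in\mathcal I.$$
In that case $e^{Yt}\mathcal V\to\operatorname{span}\{e_i:i\in\mathcal I\}$ as $t\to\infty$. Take $x\notin\mathcal I$ and $y\in\mathcal I$ with $\sigma_x=\sigma_k>\sigma_{k+1}=\sigma_y$, and put
$$\mathcal V'=(I+e^{-\delta_kt_*}e_xe_y^\top)\mathcal V.$$

Then $\mathcal V'$ has type $(\mathcal I\setminus\{y\})\cup\{x\}$. Indeed, after rescaling, the vector indexed by $y$ acquires the leading term $e_x$. Any other basis vector changes only if $\sigma_i\ge\sigma_x$, and subtracting a multiple of the new vector restores its form. Moreover,
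$$e^{Yt}\mathcal V'=(I+e^{\delta_k(t-t_*)}e_xe_y^\top)\,e^{Yt}\mathcal V.\tag{12}$$

Let $t_*\to\infty$. On bounded time intervals the new path converges to the old one. At times $t_*+\tau$ it converges, locally uniformly in $\tau$, to the span of $\{e_i:i\in\mathcal I\setminus\{y\}\}$ and $e_x\sin\theta+e_y\cos\theta$, where $\tan\theta=e^{\delta_k\tau}$. Along this limit, $M$ has rank one and norm $\psi_k(\theta)\dot\theta$. Thus the Frobenius length over $t\in\mathbb R$ increases by at least $\int_0^{\pi/2}\psi_k$, up to an arbitrarily small error.

**Using all arcs.** Start from $\mathcal V=\operatorname{span}\{e_{n+1},\dots,e_{n+r}\}$, for which $W\equiv0$. For $j=1,\dots,\min\{K,r\}$ in turn, move the index $n+j$ through successive distinct eigenvalues up to $\sigma_j$, ending at index $j$. The required indices are free, because earlier moves ended at $1,\dots,j-1$.

Each gap $\delta_k>0$ is crossed $\min\{k,r\}$ times, so the length approaches $\Lambda_r(Y)$. By (12), $W(t)\to0$ as $t\to-\infty$. Starting the path sufficiently early gives $\|U_0\|\le\varepsilon$ and loses arbitrarily little length. ∎

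For $r=n$ and distinct eigenvalues close to $1$, the worst-case length is close to $\frac\pi4n(n-1)+n$. Under a small random initialization the expected length is of order $n$. For $K\ge2r$, the corresponding extremal orders are $Kr$ and $\sqrt{Kr}$.

### D. Remarks on other settings

*1) Fixed invertible shape.* Suppose $\beta I\preceq W_0\preceq\kappa\beta I$, as in [4]. The leading $n\times n$ block of $Q$ is $I-(I+G^{1/2}W_0G^{1/2})^{-1}$. Hence $Q_{ii}\le\kappa\beta G_{ii}$ and $1-Q_{ii}\le1/(\beta G_{ii})$. Substituting $y=G_{ii}$ and using $\chi_i\le\frac12$ gives $\int w_i\chi_i\,dt\le2+\frac14\log\kappa$. Then (7) yields
$$\ell\le\big(14+\tfrac54\log\kappa\big)\operatorname{tr}Y^{1/2}+3n\|U_0\|.$$
Applied to a Gaussian matrix, this bound loses a factor $\log n$ when $r=n$ and says nothing when $r<n$. Theorem 4 avoids the condition number.

*2) Time spent away from plateaus.* The set of times at which $\|\nabla\mathcal L\|_F\ge\varepsilon$ has measure at most $\ell/\varepsilon$. Theorem 4 therefore bounds its expectation by an explicit, gap-free multiple of $1/\varepsilon$. Dissipation of the loss alone gives order $1/\varepsilon^2$.

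## IV. Conclusion

Up to a universal constant, the short path of incremental learning survives without spectral gaps or a tiny scale, provided the initialization is Gaussian and the width is at least the rank. A narrower factor can make a detour by a factor of order $\sqrt{K/r}$. For adversarial initializations dominated by the target, the worst case is given exactly by $\Lambda_r(Y)$.

Our proofs use the Riccati structure throughout. We leave open whether the same expected length holds for unbalanced asymmetric factorization, and for gradient descent with a constant step size.
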